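# Sharp thresholds for max-plus statistical leverage scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hook's max-plus scores approximate the statistical leverage scores of an $n\times d$ complex matrix using only the moduli of its entries. We determine how widely these moduli must vary for the approximation to hold for every choice of phases. Perturb the entries of an arbitrary matrix by independent factors with tail index $\alpha$, and let the phases be chosen afterwards. For $1/d\ll\alpha\ll1/\sqrt d$ the max-plus scores are accurate to a factor $e^{O(\alpha d)}$, and no function of the moduli improves the order of this exponent. For $\alpha\gg1/\sqrt d$ no function of the moduli has any guarantee. The transition is governed by an exact limit law. A perturbed square matrix is nonsingular for all phases with probability at least $(\sin\pi\alpha/\pi\alpha)^d$, and for i.i.d. Pareto moduli with $\alpha\sqrt d\to\lambda$ this probability tends to $e^{-\pi^2\lambda^2/6}$.

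## 1 Introduction

For $A\in\mathbb C^{n\times d}$ with $n\ge d$, the *statistical leverage score* of row $i$ is
$$
p_i(A)=\max_{Ax\ne0}\frac{|(Ax)_i|^2}{\|Ax\|_2^2}.\tag{1}
$$
Sampling rows according to these scores, or to overestimates of them, reduces a large least squares problem to a small one [6].

Hook [9] proposed approximating the scores by solving an optimal assignment problem on the logarithms of the moduli $|a_{ij}|$. He proved that this gives the correct growth rates for generic matrices of Puiseux series. For a fixed matrix he gave no error bound, and he exhibited "nasty" matrices whose phases defeat the method. He also reported that related max-plus methods do best on unstructured problems whose entries cover a wide range, and he left open the task of finding classes of problems in which nasty matrices do not arise.

In this paper we find the range that is needed, and we show that no other sign-blind method can manage with less. We use a smoothed model, in the spirit of [15]. Each modulus of an arbitrary matrix is multiplied by an independent random factor whose logarithm has scale $1/\alpha$. An adversary sees the result and then chooses all of the phases. As $d\to\infty$, the worst-case behavior of a score is as follows, uniformly in $n$.

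| Regime | Max-plus scores | Any function of the moduli |
|---|---|---|
| $\alpha d\to0$ | error factor $1+o(1)$ | |
| $\alpha d\to\infty$, $\alpha\sqrt d\to0$ | error factor at most $e^{12\alpha d}$ | error factor at least $e^{\alpha d/25}$ |
| $\alpha\sqrt d\to\lambda\in(0,\infty]$ | arbitrarily large underestimates, with limiting probability exactly $1-e^{-\pi^2\lambda^2/6}$ | arbitrarily large errors, with at least this limiting probability |

The statements in the first two rows hold with probability tending to one.

Apart from [9], the closest earlier work is that of Camion and Hoffman [4]. They characterized the moduli for which a square matrix is nonsingular under all phases. Goucha and Gouveia [7] studied this set as the complement of the amoeba of the determinant. Those characterizations are deterministic, whereas we compute the probability of the set. Antunović [1] studied permanents of heavy-tailed positive matrices, where there is no cancellation.

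The usual tool for randomly perturbed assignment problems is the isolation lemma [11, 2], which separates the best assignment from the second best. It cannot reach our threshold: already for a direct sum of $2\times2$ blocks, the two best assignments nearly tie once $\alpha\gg1/d$. We tolerate these ties and pay only for ties among three terms.

Section 2 compares sums with maxima, and Section 3 proves the limit law. Section 4 gives the error bounds, and Section 5 gives the matching examples.

### 1.1 Quick introduction to assignments and equimodular matrices

Let $W=(w_{ij})$ be a nonnegative $n\times d$ matrix, and let $\Omega(W)$ be the set of complex matrices $A$ with $|a_{ij}|=w_{ij}$ for all $i,j$. An *assignment* is an injection $\phi$ from columns to rows, and its *weight* is $w(\phi)=\prod_jw_{\phi(j)j}$. We always assume that $W$ has no zero row and that some assignment has positive weight.

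For a family $\Phi$ of assignments put
$$
T(\Phi)=\max_{\phi\in\Phi}w(\phi),\qquad Z(\Phi)=\sum_{\phi\in\Phi}w(\phi).
$$
Let $\Phi_0$ consist of all assignments, and let $\Phi_i$ consist of those that use row $i$. Hook's max-plus score of row $i$ is $\log_{10}\mu_i$, where
$$
\mu_i=\big(T(\Phi_i)/T(\Phi_0)\big)^2 .
$$
His heuristic approximates $p_i(A)/d$ by $\mu_i/\sum_k\mu_k$. We will see that $\sum_k\mu_k$ is close to $d$ when $\alpha$ is small, so we compare $p_i(A)$ with $\mu_i$. Define
$$
\Delta_i=\sup_{A\in\Omega(W)}\Big|\ln\frac{p_i(A)}{\mu_i}\Big|,\qquad
\Delta_i^*=\frac12\sup_{A,A'\in\Omega(W)}\ln\frac{p_i(A)}{p_i(A')}.
$$
Every estimate of $p_i$ that depends only on $W$ has worst-case logarithmic error at least $\Delta_i^*$ on $\Omega(W)$.

A square nonnegative matrix $W$ is *regular* if every member of $\Omega(W)$ is nonsingular.

**Theorem 1.1** ([4]; see also [7, Theorem 4.6]). *A square nonnegative matrix is regular if and only if its rows can be permuted to give a matrix $M=(m_{kl})$ for which some vector $y>0$ satisfies*
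$$
m_{ll}y_l>\sum_{k\ne l}m_{kl}y_k,\qquad l=1,\dots,d.\tag{2}
$$

If $M$ has positive diagonal, let $N$ be the matrix with zero diagonal and off-diagonal entries $m_{kl}/m_{ll}$. We use three classical facts [3, Chapter 6], [13].

- Condition (2) implies that all leading principal minors of $I-N$ are positive.
- A real matrix with nonpositive off-diagonal entries and positive leading principal minors has a nonnegative inverse.
- Condition (2) implies Ostrowski's inequality
$$
|\det B|\ge\det(I-N)\prod_lm_{ll}\qquad\text{for all }B\in\Omega(M).\tag{3}
$$

### 1.2 Matrices with widely varying entries

Call a positive random variable *$\alpha$-spread* if its logarithm has a density $f$ with
$$
f(t+u)\ge e^{-\alpha u}f(t)\qquad\text{for all }t\in\mathbb R,\ u\ge0.\tag{4}
$$
The basic example is the Pareto($\alpha$) variable $U^{-1/\alpha}$, with $U$ uniform on $[0,1]$. Others are the Fréchet variable of index $\alpha$ and the exponential of a Laplace variable of scale $1/\alpha$.

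A random matrix $W$ is *$\alpha$-spread* if its entries are independent and each is either identically zero or $\alpha$-spread. Multiplication by a positive constant preserves (4), so this class contains the smoothed matrices described above. Distinct assignments of positive weight have distinct weights almost surely.

**Example 1.1.** Let $\omega=e^{2\pi\mathrm i/3}$ and $0<\delta<1$, and consider
$$
A=\begin{bmatrix}1&1&0\\ \omega&0&1\\ -\omega^2&1&1\\ \delta&\delta&\delta\end{bmatrix},\qquad W=|A|.
$$
Here $\mu_4=\delta^2$ and $p_4(W)=O(\delta^2)$, but taking $x=(1,-1,-\omega)$ in (1) gives $p_4(A)=1$. The determinant of the top block has three terms, and their moduli are the sides of a triangle. They can therefore still be made to cancel after a small change in $W$. By contrast, two terms can cancel only if their moduli agree exactly.

This distinction explains the two thresholds. Roughly speaking, each column produces a near tie of two terms with probability of order $\alpha$, and a near tie of three terms with probability of order $\alpha^2$.

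## 2 Sums and maxima of spread variables

Throughout this section $0<\alpha<1$. For a nonzero nonnegative vector $b$ put
$$
R(b)=\frac{\sum_kb_k}{\max_kb_k},\qquad\text{and let}\quad s_\alpha=\frac{\sin\pi\alpha}{\pi\alpha}.
$$
Let $\gamma_1<\gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $R_\alpha=\sum_{r\ge1}(\gamma_1/\gamma_r)^{1/\alpha}$. The variables $g_r=\alpha^{-1}\ln(\gamma_{r+1}/\gamma_r)$ are independent exponentials with rates $r\alpha$, and
$$
R_\alpha=1+\sum_{r\ge1}e^{-(g_1+\dots+g_r)}.\tag{5}
$$
The law of $R_\alpha$ is classical [5, 14]. We include the two calculations that we need.

**Lemma 2.1.** *We have $\mathbb ER_\alpha=1/(1-\alpha)$ and $\mathbb P(R_\alpha<2)=s_\alpha$.*

*Proof.* Given $\gamma_1$, the terms with $r\ge2$ have total mean
$$
\int_{\gamma_1}^\infty(\gamma_1/x)^{1/\alpha}dx=\frac{\gamma_1\alpha}{1-\alpha}.
$$
This gives the first formula.

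The points $\gamma_r^{-1/\alpha}$ form a Poisson process of intensity $\alpha x^{-\alpha-1}dx$. Their sum $S$ satisfies $\mathbb Ee^{-tS}=\exp(-\Gamma(1-\alpha)t^\alpha)$. The event $R_\alpha<2$ says that some point, necessarily unique, exceeds the sum of the others. By the Mecke formula its probability is
$$
\mathbb E\int_S^\infty\alpha x^{-\alpha-1}dx=\mathbb ES^{-\alpha}
=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-\Gamma(1-\alpha)t^\alpha}dt
=\frac1{\Gamma(1+\alpha)\Gamma(1-\alpha)}=s_\alpha.\qquad\square
$$

To *raise* a vector is to multiply its $r$ largest entries, for some $r$, by a common factor at least one. The next lemma says that the Poisson process is extremal, even after reweighting by any function that favors raised vectors. The device of shifting exponential perturbations is familiar from [10].

**Lemma 2.2.** *Let $b$ have finitely many independent entries, each identically zero or $\alpha$-spread, and not all zero. Let $h\ge0$ be a measurable function that does not decrease when its argument is raised, with $\mathbb Eh(b)<\infty$. Then for every nondecreasing $\psi\ge0$,*
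$$
\mathbb E\big[h(b)\,\psi(R(b))\big]\le\mathbb Eh(b)\cdot\mathbb E\psi(R_\alpha).
$$

*Proof.* Discard the zero entries. It suffices to prove the inequality with both expectations over $b$ restricted to one ordering, say $b_1>\dots>b_m$.

Use the coordinates $g_r=\ln(b_r/b_{r+1})$ for $r<m$, and $t=\ln b_m$. The change from the coordinates $\ln b_k$ has unit Jacobian. Let $F(g)$ be the integral over $t$ of $h$ times the joint density.

Increasing $g_r$ by $u$ multiplies the $r$ largest entries by $e^u$. By (4) and the assumption on $h$, this multiplies $F$ by at least $e^{-r\alpha u}$. Hence
$$
F(g)=H(g)\prod_{r<m}r\alpha e^{-r\alpha g_r},
$$
where $H$ is nondecreasing in each coordinate.

On the other hand, $R=1+\sum_{r<m}e^{-(g_1+\dots+g_r)}$ is nonincreasing in each coordinate. Harris's inequality [8] states that oppositely monotone functions of independent variables are nonpositively correlated. Under the product of the exponential laws we therefore have $\mathbb E[H\psi(R)]\le\mathbb EH\cdot\mathbb E\psi(R)$. Finally, $R$ is a partial sum of (5). $\square$

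Our proofs replace maxima by sums one column at a time. Here is the simplest instance.

**Lemma 2.3.** *Let $W$ be $\alpha$-spread. Let $\Phi$ be a fixed family of assignments of $k$ given columns, containing one of positive weight. Then $\mathbb E[Z(\Phi)/T(\Phi)]\le(1-\alpha)^{-k}$.*

*Proof.* Number the columns $1,\dots,k$. Group the members of $\Phi$ by their restriction $\chi$ to the columns after $j$, and let $Z_j$ be the largest total weight of a group. Then $Z_0=T(\Phi)$ and $Z_k=Z(\Phi)$.

Condition on all columns except $j$. There are constants $v_{i\chi}\ge0$ such that
$$
Z_j=\max_\chi\sum_iw_{ij}v_{i\chi},\qquad Z_{j-1}=\max_ib_i,\qquad\text{where } b_i=w_{ij}\max_\chi v_{i\chi}.
$$
Thus $Z_j\le Z_{j-1}R(b)$.

The ratio $h=Z_{j-1}/Z_0$ is a bounded function of $b$. Raising $b$ by a factor $c$ multiplies $Z_{j-1}$ by $c$ and $Z_0$ by at most $c$, so it does not decrease $h$. Lemmas 2.1 and 2.2 now give
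$$
\mathbb E[Z_j/Z_0]\le(1-\alpha)^{-1}\,\mathbb E[Z_{j-1}/Z_0].
$$
The result follows by induction on $j$. $\square$

## 3 Asymptotics of the probability of regularity

**Lemma 3.1.** *Let $W$ be $\alpha$-spread with $0<\alpha<1$, and let $\Phi$ be one of $\Phi_0,\dots,\Phi_n$. With probability at least $s_\alpha^d$, the optimal $\phi\in\Phi$ gives a matrix $M=(w_{\phi(k)l})$ that satisfies (2) for some $y>0$.*

*Proof.* Fix $\phi\in\Phi$ of positive weight, and put $m_{kl}=w_{\phi(k)l}$. For $0\le j\le d$, let $G_j(\phi)$ be the event that $\phi$ is the unique optimum in $\Phi$ and that some $y>0$ satisfies
$$
m_{ll}y_l>\sum_{k\ne l}m_{kl}y_k\quad(l\le j),\qquad
m_{ll}y_l>\max_{k\ne l}m_{kl}y_k\quad(l>j).\tag{6}
$$
For fixed $j$ these events are disjoint. Put $P_j=\sum_\phi\mathbb P(G_j(\phi))$. We show that $P_0=1$ and that $P_j\ge s_\alpha P_{j-1}$.

**i)** The equality $P_0=1$ is the strict form of Hungarian scaling [12]. The family $\Phi$ is closed under permuting the rows that an assignment uses. So if $\phi$ is the unique optimum, every directed cycle of $N$ has product less than one. The same is true of $cN$ for some $c>1$.

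Let $y_l$ be the largest product in $cN$ along a path ending at $l$, where the empty path has product one. Then $y_l\ge1$ and $y_l\ge cN_{kl}y_k$. This gives (6) for $j=0$.

**ii)** Now let $j\ge1$, and condition on all columns except $j$. Let $Y$ be the set of vectors $y>0$ with $y_j=1$ that satisfy (6) for all $l\ne j$. This set is determined by the conditioning, and it is the same for $G_{j-1}(\phi)$ and $G_j(\phi)$. If $Y$ is empty then neither event occurs.

Suppose that $Y$ is nonempty. The right sides in (6) are nondecreasing in $y$, so $Y$ is closed under entrywise minima. Its entrywise infimum $u$ is therefore a limit of members of $Y$. It follows that either version of the $j$th inequality holds for some $y\in Y$ if and only if it holds for $u$. Writing $b_k=m_{kj}u_k$, we obtain
$$
\begin{aligned}
G_{j-1}(\phi)&=\{\phi\text{ is the unique optimum}\}\cap\{b_j>\max_{k\ne j}b_k\},\\
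G_j(\phi)&=G_{j-1}(\phi)\cap\{R(b)<2\}.
\end{aligned}\tag{7}
$$

Condition further on the entries of column $j$ that do not appear in a nonzero $b_k$. The indicator $h$ of $G_{j-1}(\phi)$ is then a function of $b$, and the nonzero $b_k$ are independent and $\alpha$-spread.

Suppose that $h(b)=1$, and raise $b$ by a factor $c$. The entry $b_j$ is multiplied by $c$ and remains the largest. The weight of $\phi$ is multiplied by $c$, and every other weight by at most $c$. Hence $h$ remains equal to one.

Lemma 2.2, with $\psi$ the indicator of $[2,\infty)$, and Lemma 2.1 give $\mathbb P(G_j(\phi))\ge s_\alpha\mathbb P(G_{j-1}(\phi))$. Summing over $\phi$ completes the proof. $\square$

We next show that each step of this proof is asymptotically tight for i.i.d. Pareto entries. Call a vector $v>0$ *balanced* for a nonnegative matrix $W$ if, in each column $l$, none of the terms $w_{kl}v_k$ exceeds the sum of the others.

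**Lemma 3.2.** *Let $W$ be a $d\times(d-1)$ matrix of independent Pareto($\alpha$) variables, where $d^\alpha\le2$. With probability $1-o(1)$ as $d\to\infty$, every balanced vector $v$ satisfies*
$$
\max_kv_k^\alpha\le\frac{480}{\ln d}\sum_kv_k^\alpha .
$$

*Proof.* Write $w_{kl}=U_{kl}^{-1/\alpha}$, with the $U_{kl}$ independent and uniform. For each row $i$ put
$$
J_i=\Big\{l:\ d^{-0.95}\le U_{il}\le d^{-0.9},\ \ \min_{k\ne i}U_{kl}\ge\frac1d\Big\},\qquad H_i=\sum_{l\in J_i}\frac1{dU_{il}}.
$$
The columns contribute independently to $H_i$, and each contributes at most $d^{-0.05}$. For large $d$,
$$
\mathbb EH_i=0.05\,(1-1/d)^d\ln d\ge(\ln d)/60.
$$
Chernoff's inequality bounds the probability that $H_i<\mathbb EH_i/2$ by $\exp(-d^{0.05}\,\mathbb EH_i/8)$. So with probability $1-o(1)$ we have $H_i\ge(\ln d)/120$ for every $i$.

The probability that some $2\times3$ submatrix of $U$ has all entries at most $2d^{-0.9}$ is at most $d^5(2d^{-0.9})^6=o(1)$. Assume that there is no such submatrix and that the bounds on the $H_i$ hold.

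Let $v$ be balanced, and scale it so that its largest entry is $v_i=1$. For each $l\in J_i$ there is a row $k=k(l)\ne i$ with $w_{kl}v_k\ge w_{il}/d$. Taking $\alpha$th powers gives
$$
1\ge v_k^\alpha\ge\frac{U_{kl}}{2U_{il}}\ge\frac1{2dU_{il}}.
$$
In particular $U_{il}$ and $U_{kl}$ are both at most $2d^{-0.9}$. Each row therefore occurs as $k(l)$ at most twice. Hence $\sum_kv_k^\alpha\ge H_i/4\ge(\ln d)/480$. $\square$

**Lemma 3.3.** *Let $b_k=v_kX_k$, where $v>0$ is fixed and the $X_k$ are independent Pareto($\alpha$) variables. Suppose that $\max_kv_k^\alpha\le\eta\sum_kv_k^\alpha$. Then, as $\alpha,\eta\to0$,*
$$
\mathbb P\big(b_i\text{ is largest and }R(b)\ge2\big)\ge(1-o(1))\,\frac{\pi^2\alpha^2}6\,\mathbb P(b_i\text{ is largest}),
$$
*uniformly in $i$, in $v$ and in the number of entries.*

*Proof.* Scale $v$ so that the numbers $z_k=v_k^\alpha$ sum to one. The variables $V_k=b_k^{-\alpha}$ are independent and uniform on $[0,1/z_k]$. Hence
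$$
\mathbb P(b_i\text{ is largest})\le\int_0^\infty z_ie^{-(1-z_i)x}dx\le\frac{z_i}{1-\eta}.\tag{8}
$$

Put $L=\eta^{-1/3}$. On the event that $V_i$ is smallest, the three smallest values $x<y<t\le L$ have joint density
$$
z_i\sum_{\substack{k\ne l\\ k,l\ne i}}z_kz_l\prod_{m\ne i,k,l}(1-z_mt)\ \ge\ z_i(1-3\eta)e^{-t-\eta t^2}\ \ge\ (1-o(1))\,z_ie^{-t}.
$$
Here we used $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$.

We have $R(b)\ge2$ whenever $x^{-1/\alpha}\le y^{-1/\alpha}+t^{-1/\alpha}$. Substitute $y=te^{-\alpha h}$ and $x=ye^{-\alpha g}$, with $g,h>0$. The condition becomes $g\le\ln(1+e^{-h})$, and $dx\,dy=\alpha^2t^2e^{-\alpha g-2\alpha h}\,dg\,dh$. The probability on the left of the lemma is thus at least
$$
(1-o(1))\,z_i\alpha^2\int_0^Lt^2e^{-t}dt\int_0^\infty\!\!\int_0^{\ln(1+e^{-h})}e^{-\alpha g-2\alpha h}\,dg\,dh .
$$
The first integral tends to $2$. The double integral tends to $\int_0^\infty\ln(1+e^{-h})\,dh=\pi^2/12$. Comparison with (8) finishes the proof. $\square$

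**Theorem 3.4.**

**a)** *For $0<\alpha<1$, every $\alpha$-spread $d\times d$ matrix is regular with probability at least $(\sin\pi\alpha/\pi\alpha)^d$.*

**b)** *Let $W$ be a $d\times d$ matrix of independent Pareto($\alpha$) variables. If $d\to\infty$ and $\alpha\sqrt d\to\lambda\in[0,\infty]$, then*
$$
\mathbb P(W\text{ is regular})\to e^{-\pi^2\lambda^2/6}.
$$

*Proof.* **a)** This follows from Lemma 3.1 and Theorem 1.1.

**b)** We use the notation of Lemma 3.1, with $\Phi=\Phi_0$. For a square matrix, (6) says that after a row scaling $\phi$ selects the strictly largest entry of every column. This already forces $\phi$ to be the unique optimum. So the optimality condition may be dropped from (7), and Theorem 1.1 gives $\mathbb P(W\text{ is regular})=P_d$.

Suppose first that $\lambda<\infty$. Part a) gives $P_d\ge s_\alpha^d\to e^{-\pi^2\lambda^2/6}$. For the reverse inequality, fix $j$ and condition on the other columns. Consider any $\phi$ for which $Y$ is nonempty.

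The infimum $u$ of $Y$ is positive, since $u_j=1$ and $u_l\ge m_{jl}/m_{ll}$. We claim that $u$ satisfies (6) with equality for every $l\ne j$. It satisfies the weak inequalities by continuity. If the $l$th were strict, we could take $y\in Y$ close to $u$ and lower $y_l$ below $u_l$ while keeping that inequality strict. This would preserve the other inequalities, contradicting the definition of $u$.

In each column $l\ne j$, therefore, the largest term $m_{kl}u_k$ either equals the sum of the others or occurs twice. So the vector defined by $v_{\phi(k)}=u_k$ is balanced for $W$ with column $j$ removed.

Let $\varepsilon=o(1)$ be the failure probability in Lemma 3.2. Outside that failure event, Lemma 3.3 applies to the vector $b$ in (7), for every $\phi$, with $\eta=480/\ln d$. Summing over the disjoint events $G_{j-1}(\phi)$ gives
$$
P_{j-1}-P_j\ge\kappa\,(P_{j-1}-\varepsilon),\qquad \kappa=(1-o(1))\,\pi^2\alpha^2/6,
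$$
where $\kappa$ does not depend on $j$. Hence $P_d\le\varepsilon+(1-\kappa)^d\to e^{-\pi^2\lambda^2/6}$.

Finally, (2) is preserved when all entries of $M$ and $y$ are raised to a common power at least one. The coupling $w_{kl}=U_{kl}^{-1/\alpha}$ thus shows that $P_d$ is nonincreasing in $\alpha$. The case $\lambda=\infty$ follows by comparison with large finite $\lambda$. $\square$

## 4 Error bounds for max-plus statistical leverage scores

To obtain error bounds from regularity, we need to control the determinant in (3).

**Lemma 4.1.** *In the setting of Lemma 3.1, let $M$ and $N$ be formed from the optimal $\phi\in\Phi$. There is a random variable $Q(\Phi)\ge1$ with $\mathbb EQ(\Phi)\le4^{\alpha d}$, such that $\det(I-N)=Q(\Phi)^{-2}$ whenever $M$ satisfies (2).*

*Proof.* Let $D_0=1$, and let $D_1,\dots,D_d$ be the leading principal minors of $I-N$. Put $q_l=(D_l/D_{l-1})^{-1/2}$ if $D_1,\dots,D_l$ are all positive, and $q_l=1$ otherwise. Set $Q(\Phi)=q_1\cdots q_d$. Under (2) all the minors are positive, and the product telescopes as required.

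Fix $\phi$, and condition on every entry of $W$ except $m_{ll}$. This determines $q_1,\dots,q_{l-1}$. The event that $\phi$ is the unique optimum has the form $m_{ll}>\tau$, for some $\tau\in[0,\infty]$.

If an earlier minor is nonpositive then $q_l=1$. Otherwise the leading block of order $l-1$ has a nonnegative inverse, and the Schur complement formula gives
$$
D_l/D_{l-1}=1-S/m_{ll},
$$
where $S\ge0$ is determined by the conditioning. In particular $q_l\ge1$.

Suppose that $S>0$ and $\tau<\infty$, the other cases being trivial. Put $\tau'=\max(\tau,S)$. If $\tau<m_{ll}\le\tau'$ then $q_l=1$. Given $m_{ll}>\tau'$, condition (4) shows that $\ln(m_{ll}/\tau')$ stochastically dominates an exponential variable of rate $\alpha$. Since $q_l\le(1-\tau'/m_{ll})^{-1/2}$ there, its conditional mean is at most
$$
1+\alpha\int_0^\infty\big((1-e^{-g})^{-1/2}-1\big)\,dg=1+2\alpha\ln2\le4^\alpha .
$$
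Summing over $\phi$ gives $\mathbb E[q_1\cdots q_l]\le4^\alpha\,\mathbb E[q_1\cdots q_{l-1}]$. The result follows by induction. $\square$

**Theorem 4.2.** *Let $W$ be an $\alpha$-spread $n\times d$ matrix, with $0<\alpha\le1/2$.*

**a)** *For $0<\varepsilon<1$, with probability at least $s_\alpha^d-\varepsilon$,*
$$
p_i(A)\le d^2(2/\varepsilon)^6\,4^{6\alpha d}\,\mu_i\qquad\text{for all }i\text{ and all }A\in\Omega(W).
$$

**b)** *For each row $i$ and each $t>0$,*
$$
\mathbb P(\Delta_i>t)\le2(1-s_\alpha^d)+4\,\frac{4^{\alpha d}-1}{e^{t/6}-1}.
$$

**c)** *We have $\sum_i\mu_i\ge d$ and $\mathbb E\sum_i\mu_i\le d/(1-\alpha)$.*

*Proof.* Since $\alpha\le1/2$, we have $(1-\alpha)^{-1}\le4^\alpha$. Every ratio $Z/T$ below therefore has mean at most $4^{\alpha d}$, by Lemma 2.3.

**a)** Let $\phi$ be optimal in $\Phi_0$, and assume the event of Lemma 3.1. A row used by $\phi$ has $p_i(A)\le1=\mu_i$, so let $i$ be an unused row.

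For $A\in\Omega(W)$, let $B$ be the submatrix on the rows of $\phi$. By (3) and Lemma 4.1,
$$
|\det B|\ge T(\Phi_0)\,Q(\Phi_0)^{-2}.
$$
Let $\Psi_j$ be the family of all assignments of the columns other than $j$. Since $\|Ax\|_2\ge\|Bx\|_2$, formula (1) and the cofactor formula for $B^{-1}$ give
$$
\sqrt{p_i(A)}\le\|A_{i\cdot}B^{-1}\|_2\le\sum_jw_{ij}\sum_k|(B^{-1})_{jk}|\le\frac{Q(\Phi_0)^2}{T(\Phi_0)}\sum_jw_{ij}Z(\Psi_j).
$$
By [9, Lemma 3.5], the maximum $T(\Psi_j)$ is attained using only rows of $\phi$. Adding the entry $(i,j)$ to such an assignment shows that $w_{ij}T(\Psi_j)\le T(\Phi_i)$. Therefore
$$
\sqrt{p_i(A)/\mu_i}\le Q(\Phi_0)^2\sum_j\frac{Z(\Psi_j)}{T(\Psi_j)}.
$$
The right side depends on neither $i$ nor the phases. By Markov's inequality, outside an event of probability $\varepsilon$, we have $Q(\Phi_0)\le(2/\varepsilon)4^{\alpha d}$ and the sum is at most $(2d/\varepsilon)4^{\alpha d}$.

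**b)** Outside an event of probability $2(1-s_\alpha^d)$, the conclusion of Lemma 3.1 holds for both $\Phi_0$ and $\Phi_i$. Every $A\in\Omega(W)$ then has rank $d$, and the Cauchy–Binet formula gives
$$
p_i(A)=\frac{\sum_{S\ni i}|\det A_S|^2}{\sum_S|\det A_S|^2},
$$
where $S$ ranges over the sets of $d$ rows.

The denominator is at most $Z(\Phi_0)^2$. It is at least $T(\Phi_0)^2Q(\Phi_0)^{-4}$, as we see by keeping only the rows of the optimal assignment. The same bounds hold for the numerator with $\Phi_i$ in place of $\Phi_0$.

Thus $\Delta_i\le t$ provided that the four variables $Z(\Phi)/T(\Phi)$ and $Q(\Phi)$, for $\Phi=\Phi_0,\Phi_i$, are all at most $e^{t/6}$. Each is at least one and has mean at most $4^{\alpha d}$. Apply Markov's inequality to each variable minus one.

**c)** The $d$ rows of the optimal assignment have $\mu_i=1$. For the upper bound, let $b_{ij}$ be the largest weight of an assignment that uses the entry $(i,j)$. Then $\max_ib_{ij}=T(\Phi_0)$ for every $j$, so
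$$
\sum_i\mu_i\le\sum_i\sqrt{\mu_i}\le\sum_{i,j}\frac{b_{ij}}{T(\Phi_0)}=\sum_jR(b_{\cdot j}).
$$
Given the other columns, $b_{ij}$ is a constant multiple of $w_{ij}$. Lemma 2.2 with $h=1$ bounds the mean of each summand by $1/(1-\alpha)$. $\square$

We have $1-s_\alpha^d\le\pi^2\alpha^2d/6$. Part b) therefore gives the upper bounds in the first two rows of the table, on taking any fixed $t>0$ and $t=12\alpha d$ respectively.

## 5 Lower bounds for sign-blind approximations

Both terms in Theorem 4.2 b) reflect a lack of information in the moduli, and matrices with $d+1$ rows suffice to show it.

**Theorem 5.1.**

**a)** *Let $d\to\infty$ and $\alpha\sqrt d\to\lambda\in[0,\infty]$, and let $K_d\ge1$ be any sequence. There are $\alpha$-spread $(d+1)\times d$ matrices $W$ for which, with probability at least $1-e^{-\pi^2\lambda^2/6}-o(1)$,*
$$
\max_{A\in\Omega(W)}p_{d+1}(A)=1,\qquad p_{d+1}(W)<1/K_d,\qquad \mu_{d+1}<1/K_d.
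$$
*On this event $\Delta^*_{d+1}>\frac12\ln K_d$.*

**b)** *For $d\ge2$ and $0<\alpha\le1$, there is an $\alpha$-spread $(d+1)\times d$ matrix with a row $i$ such that*
$$
\mathbb P\Big(\Delta_i^*\ge\max\Big\{\frac34,\frac{\alpha d}{25}\Big\}\Big)\ge1-e^{-\alpha d/70}.
$$
*This bound is witnessed by two fixed patterns of real signs.*

*Proof.* **a)** Take independent Pareto($\alpha$) entries, and multiply the last row by $\delta>0$. By Theorem 3.4 b), the top block fails to be regular with probability tending to $1-e^{-\pi^2\lambda^2/6}$.

In that case choose its phases so that it has a null vector $x\ne0$. Choose the phases of the last row so that $(Ax)_{d+1}=\sum_jw_{d+1,j}|x_j|>0$. Then $p_{d+1}(A)=1$, by (1).

The top block of $W$ itself is almost surely nonsingular. Hence $p_{d+1}(W)$ and $\mu_{d+1}$ both tend to zero almost surely as $\delta\to0$. Choose a deterministic $\delta$ for which both are less than $1/K_d$ with probability at least $1-1/d$.

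**b)** Let $m=\lfloor d/2\rfloor$. We construct a matrix with rows $0,\dots,2m$ and columns $1,\dots,2m$. If $d$ is odd, we append a $1\times1$ diagonal block with a Pareto entry.

For $t=1,\dots,m$, the nonzero entries of columns $2t-1$ and $2t$ lie in rows $2t-2$, $2t-1$ and $2t$. They form the block
$$
\begin{bmatrix}X_{t1}&\pm X_{t2}\\ X_{t3}&X_{t4}\\ 0&X_{t5}\end{bmatrix},
$$
where the $X_{tk}$ are independent Pareto($\alpha$) variables. Use the same sign in every block.

Rows $1,\dots,2m$ form a nonsingular triangular matrix. The left null space is thus spanned by a single vector $y$ with $y_0=1$, and the score of row $0$ is $1-1/\|y\|_2^2$. The two equations of block $t$ give
$$
y_{2t}=y_{2t-2}\,\frac{X_{t1}X_{t4}\mp X_{t2}X_{t3}}{X_{t3}X_{t5}}.
$$

Now multiply rows $1,\dots,2m-1$ by $L^2$ and row $2m$ by $L$. Call the resulting matrices $A^\pm$, and put $W=A^+$. The entries of the null vector are divided by the same factors, so $L^2p_0(A^\pm)\to|y_{2m}|^2$ as $L\to\infty$. Almost surely, therefore,
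$$
\Delta_0^*\ge\frac12\ln\frac{p_0(A^-)}{p_0(A^+)}\longrightarrow\sum_{t=1}^m\ln\frac{1+e^{-g_t}}{1-e^{-g_t}},\qquad g_t=\Big|\ln\frac{X_{t1}X_{t4}}{X_{t2}X_{t3}}\Big|.\tag{9}
$$
Every term of the sum is positive, and a term with $g_t\le1$ exceeds $0.77$. Let $J$ be the number of such terms.

The variable $\alpha\ln\big(X_{t1}X_{t4}/(X_{t2}X_{t3})\big)$ is the difference of two independent Gamma(2) variables. Its density is $(1+|x|)e^{-|x|}/4$, which is at least $1/(2e)$ on $[-1,1]$. Thus $\mathbb P(g_t\le1)\ge\alpha/e$.

Since $m\ge d/3$, the count $J$ is binomial with mean at least $\alpha d/(3e)$. By Chernoff's inequality, $J>\alpha d/(6e)$ with probability at least $1-e^{-\alpha d/(24e)}$. On that event $J\ge1$ as well, so the sum in (9) strictly exceeds $\max\{3/4,\alpha d/25\}$. As $24e<70$, a sufficiently large deterministic $L$ gives the result. $\square$

For sampling, the dangerous errors are underestimates. For these we obtain the exact limiting probability of failure.

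**Corollary 5.2.** *Let $d\to\infty$, with $\alpha\le1/2$ and $\alpha\sqrt d\to\lambda\in[0,\infty]$. Let $K_d\ge64\,d^8\,4^{6\alpha d}$ be any sequence. Then*
$$
\sup_W\ \mathbb P\big(p_i(A)>K_d\,\mu_i\text{ for some }i\text{ and some }A\in\Omega(W)\big)\longrightarrow1-e^{-\pi^2\lambda^2/6},
$$
*where the supremum is over all $\alpha$-spread matrices with $d$ columns and any number of rows.*

*Proof.* The upper bound is Theorem 4.2 a) with $\varepsilon=1/d$. The lower bound is Theorem 5.1 a). $\square$

**Example 5.1.** Consider matrices with monomial entries $c_{ij}z^{-\beta_{ij}-\xi_{ij}}$, where $0<z<1$ and $|c_{ij}|=1$. The $\beta_{ij}$ are fixed real numbers, and the $\xi_{ij}$ are independent standard exponentials. The moduli are $\alpha$-spread, with $\alpha=1/\ln(1/z)$.

Hook's limit theorem [9, Theorem 3.7] concerns the quotient $\ln p_i/\ln(1/z)$ as $z\to0$ with $d$ fixed. The distance from this quotient to its max-plus value, maximized over the $c_{ij}$, is $\alpha\Delta_i$.

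Now let $d\to\infty$. By Theorem 4.2 b) and Theorem 5.1 a), this distance tends to zero in probability, uniformly in $n$, $i$ and $\beta$, if and only if $\ln(1/z)/\sqrt d\to\infty$.

## Conclusion

In the smoothed model, max-plus scores are accurate to a constant factor under all phases when the logarithms of the moduli fluctuate on a scale of order $d$. They have a guarantee with high probability when that scale is much larger than $\sqrt d$. No method that sees only the moduli can lower either scale, or improve the order of the logarithmic error between them.

Two questions remain. Within the critical window we have the exact probability of an unbounded underestimate, but our bounds on the probability of an unbounded error in either direction differ by a factor of two. Also, Theorem 5.1 a) uses complex phases, so we have not determined the worst-case error under real signs when $\alpha\gg1/\sqrt d$.

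## References

[1] T. Antunović. Permanents of heavy-tailed random matrices with positive elements. arXiv:1111.3454.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[3] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[4] P. Camion and A. J. Hoffman. On the nonsingularity of complex matrices. *Pacific J. Math.* 17, 1966.

[5] D. A. Darling. The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* 73, 1952.

[6] P. Drineas, M. W. Mahoney and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *Proc. SODA*, 2006.

[7] A. P. Goucha and J. Gouveia. The phaseless rank of a matrix. arXiv:1909.02417.

[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

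[9] J. Hook. Max-plus statistical leverage scores. arXiv:1609.09519.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71, 2005.

[11] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[12] M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. *Linear Algebra Appl.* 240, 1996.

[13] A. Ostrowski. Über die Determinanten mit überwiegender Hauptdiagonale. *Comment. Math. Helv.* 10, 1937.

[14] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 1997.

[15] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
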